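\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\non}{\operatorname{non}}

\title{$2d$ Interventions Identify All Average Causal Effects\\ in Nonlinear Confounded Additive Noise Models of In-Degree $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a confounded additive noise model, $n$ treatments and an outcome are driven by correlated Gaussian noise. Elahi, Ghasemi and Kocaoglu showed that when the causal graph is unknown and has degree $d$, a randomized design with $O(d\log^2 n)$ interventions identifies the average causal effect (ACE) of every set of treatments. We remove the dependence on $n$. If every treatment has at most $d$ parents and depends nonlinearly on each, then $2d$ interventions identify the graph and all ACEs. They are chosen deterministically, in one batch, from the observational distribution. If up to $\ell$ unknown edges are affine, about $\log_2(\ell/\delta)$ further interventions give success probability $1-\delta$. We prove matching lower bounds for all adaptive randomized algorithms, so for large $n$ the optimal number of interventions is $\Theta(d+\log(1+\ell/\delta))$. The upper bound rests on a dimension count: observational data leave fewer than $\binom{2d}{d}$ possible parents for each treatment. The lower bound uses a Ramsey-type adversary.
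\end{abstract}

\section{Introduction}

When several treatments act on an outcome, a decision maker may want to know the effect of setting any subset of them. With $n$ treatments there are $2^n$ subsets, far too many to test. If the treatments and the outcome have hidden common causes, observation alone does not reveal these effects either \citep{pearl}. The question is then how few experiments determine the results of all the others.

\citet{elahi} studied this question for confounded additive noise models (ANMs), in which each variable is a function of its parents plus one coordinate of a correlated Gaussian vector. They identify the mechanism of a treatment from an experiment that fixes all of its parents. For an unknown graph of maximum degree $d$, their main result (Theorem 3 there) finds the graph and such experiments with $8\alpha d\log^2 n$ interventions, with failure probability at most $n^{2-\alpha}$ for the graph.

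We show that the number of treatments is not the relevant parameter. The cost is governed by the in-degree $d$ and by the number $\ell$ of \emph{affine edges}, those along which one treatment depends affinely on another. The case $\ell=0$ is the usual nonlinearity assumption for Gaussian ANMs \citep{peters,rolland}, and $\ell=nd$ is no restriction at all. Our contributions are as follows.

\begin{itemize}
\item For $\ell=0$, one deterministic batch of $2d$ interventions identifies the graph, the mechanisms, the noise covariance and all ACEs, for every $n$. The confounding may be dense, and neither faithfulness nor genericity is assumed (Theorem~\ref{thm:main}).
\item For arbitrary $\ell$, the same holds with probability $1-\delta$ after $2d+(1+o(1))\log_2(\ell/\delta)$ interventions in two batches. Even with $\ell=nd$ and $\delta=n^{-\alpha}$, this replaces $O(\alpha d\log^2n)$ by $O(d+\alpha\log n)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
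\item Both terms are optimal up to constant factors for large $n$, even among adaptive randomized algorithms (Theorem~\ref{thm:lower}). In particular, an unknown graph requires $\Omega(d)$ interventions, whereas $O(\log d)$ suffice for a known one. For one deterministic batch and $\ell=0$, the optimum is $\Theta(\min\{d,\log n\})$ for all $n$ and $d$ (Theorem~\ref{thm:batch}).
\end{itemize}

\section{Related Work}

Several papers transfer information between interventions under hidden confounding. For Gaussian ANMs with a known graph, \citet{saengkyongam} recover the joint effect of all treatments from observational data and $n$ single-variable interventions. \citet{kekic} obtain a similar conclusion when the outcome mechanism is additive across treatments. \citet{jeunen} go from joint interventions to individual effects when no treatment causes another. The closest work is that of \citet{elahi}, whose model we use. Their algorithm adapts the $O(d\log^2n)$ discovery procedure of \citet{kocaoglu}. We know of no published improvement of their bound.

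For linear models with latent variables, \citet{hyttinen12} showed that it suffices to have, for each ordered pair of variables, an experiment that sets the first and leaves the second free. The smallest such designs come from antichains and have about $\log_2n$ experiments \citep{spencer,hyttinen13}. Assigning an antichain to the colours of a graph is also a standard way to cover its edges by directed cuts \citep{alon}. Without confounding, \citet{hauser} avoid the dependence on $n$ by colouring a graph computed from observational data. We follow the same plan. The difficulty under dense confounding is that there may be no conditional independences from which to compute a sparse graph.

With independent Gaussian noise, nonlinearity makes the graph identifiable from observation \citep{peters}. \citet{rolland} recognize a sink by the constant second derivative of the log-density, and our argument for the causal order adapts their test to correlated noise and nonsmooth mechanisms. \citet{li} treat correlated Gaussian noise under a sublinear growth condition, using residuals of earlier variables to remove the confounding. Our triangular decomposition of the noise is of the same kind, but we impose no growth condition, and the graph is then not determined by observation. Recently, \citet{montagna} showed that two auxiliary environments suffice for invertible models under faithfulness and variability conditions. That result assumes independent noise.

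\section{Background}

Let $X_1,\dots,X_n$ be the treatments and $Y=X_{n+1}$ the outcome. We refer to variables by their indices and write $[n]=\{1,\dots,n\}$. A \emph{model} $\M$ consists of a directed acyclic graph $G$ in which $Y$ has no children, measurable mechanisms $f_i$, and a positive definite matrix $\Sigma$, with
\[
X_i:=f_i(X_{Pa(i)})+U_i\quad(i\in[n+1]),\qquad U\sim\mathcal N(0,\Sigma).
\]
A nonzero noise mean can be absorbed into the $f_i$. Topological orders always place $Y$ last. The ACEs are the quantities $\E[Y\mid do(X_W=x_W)]$ for $W\subseteq[n]$, whenever they exist. We call $x_W$ the dose.

For a measurable function $F$ and $h\in\R$, put
\[
\Delta_{j,h}F(x)=F(x+he_j)-F(x),\qquad \Delta^2_{j,h}F=\Delta_{j,h}F+\Delta_{j,-h}F.
\]
We say that $F$ \emph{ignores} $x_j$ if, for every $h$, $\Delta_{j,h}F=0$ Lebesgue almost everywhere (a.e.). It is \emph{affine in} $x_j$ if, for every $h$, $\Delta^2_{j,h}F=0$ a.e. For continuous functions these terms have their ordinary meaning. We assume throughout that the graph is minimal: no $f_i$ ignores one of its parents.

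\begin{definition}
An edge $j\to i$ between two treatments is \textbf{affine} if $f_i$ is affine in $x_j$. The class $\mathfrak M(n,d,\ell)$ consists of the models with $n$ treatments, at most $d$ parents per treatment, and at most $\ell$ affine edges.
\end{definition}

For instance, $f_3=x_1x_2$ has two affine edges and $f_3=\tanh(x_1+x_2)$ has none. The outcome mechanism is unrestricted: it may depend on every treatment, affinely or not.

The \emph{residuals} of $\M$ are the functions $R_i(x)=x_i-f_i(x_{Pa(i)})$. They are linearly independent modulo null sets, since a nontrivial combination does not ignore the variable of its topologically last residual. Suppose $W$ contains the parents of all its members, $S\subseteq[n]$, and $A=W\setminus S$. The map $x_A\mapsto R_A(x)$ is a triangular shear, so it preserves Lebesgue measure. Hence the density of $X_A$ under $do(X_S=x_S)$ satisfies
\begin{equation}\label{eq:density}
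-2\log p(x_A\mid do(x_S))=R_A(x)^\top\Sigma_{AA}^{-1}R_A(x)+\log\det(2\pi\Sigma_{AA}).
\end{equation}

As in \citet{elahi}, one \emph{intervention} is one target set $S\subseteq[n]$, and it reveals the law of the other variables as a function of the dose. The observational distribution is given for free. Two models \emph{agree on} $S$ if these laws coincide. They agree on a family $\I$ of targets if they agree on $\emptyset$ and on each $S\in\I$.

\section{Identifiability of Causal Effects from Few Interventions}

We aim to recover the whole model, in the following sense.

\begin{definition}
Two models are \textbf{equivalent} if they have the same graph and covariance matrix, and their mechanisms are equal a.e.
\end{definition}

By \eqref{eq:density} and Fubini's theorem, equivalent models have the same interventional distributions, and so the same ACEs, for every $W$ and almost every dose. If their mechanisms are continuous, this holds for every dose. Corollary~\ref{cor:main} deals with the exceptional doses of discontinuous mechanisms.

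Nonlinearity does not make experiments unnecessary. The models in Table~\ref{tab:example} have no affine edges, and the second arises from the first on replacing $R_3$ by $R_3+R_2$. They have the same observational distribution but different graphs. Moreover, $\E[Y\mid do(X_2=w)]$ equals $w+\sin w$ in $\M_1$ and $\sin w$ in $\M_2$. Only a target that contains $2$ and omits $3$ tells them apart.

\begin{table}[h]
\centering
\caption{Two observationally indistinguishable models. The $\varepsilon_i$ are independent standard Gaussians.}\label{tab:example}
\smallskip
\begin{tabular}{ll}
\toprule
\multicolumn{1}{c}{$\M_1$}&\multicolumn{1}{c}{$\M_2$}\\
\midrule
$X_1=\varepsilon_1$&$X_1=\varepsilon_1$\\
$X_2=\sin X_1+\varepsilon_2$&$X_2=\sin X_1+\varepsilon_2$\\
$X_3=\sin X_2+\varepsilon_3$&$X_3=\sin X_2-X_2+\sin X_1+(\varepsilon_2+\varepsilon_3)$\\
$Y=X_1+X_2+X_3+\varepsilon_4$&$Y=X_1+X_2+X_3+\varepsilon_4$\\
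\bottomrule
\end{tabular}
\end{table}

\subsection{Core Interventions: Cutting the Edges}

\begin{definition}
A family $\I=\{S_1,\dots,S_m\}$ \textbf{cuts} the ordered pair $(j,i)$, or the edge $j\to i$, if some $S_t$ contains $j$ but not $i$. The \textbf{signature} of $j$ is $\gamma(j)=\{t:j\in S_t\}$.
\end{definition}

Thus $(j,i)$ is cut exactly when $\gamma(j)\not\subseteq\gamma(i)$, and a family can be specified by its signatures. For real $k\ge0$ let
\[
\sigma(k)=\min\Big\{m\ge0:\binom{m}{\lfloor m/2\rfloor}\ge k\Big\}.
\]
Then $\sigma(0)=0$, and $\sigma(k)=\log_2k+\frac12\log_2\log_2k+O(1)$ for $k\ge2$. Our first theorem says that once the affine edges are cut, the only ambiguity left is of the kind shown in Table~\ref{tab:example}.

\begin{theorem}[Models consistent with the data]\label{thm:core}
Suppose that $\M$ and $\M'$ agree on $\I$, and that $\I$ cuts every affine edge of $\M'$.
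\begin{enumerate}
\item[(i)] Every topological order of $G$ is a topological order of $G'$.
\item[(ii)] In such an order there is a unit lower triangular matrix $L$ with
\begin{equation}\label{eq:L}
R'=LR\ \text{ a.e.},\qquad \Sigma'=L\Sigma L^\top,\qquad L_{ij}=0\ \text{ whenever $\I$ cuts $(j,i)$}.
\end{equation}
\item[(iii)] If $\I$ cuts every edge of $G$ and of $G'$, then $\M$ and $\M'$ are equivalent.
\end{enumerate}
Conversely, any two models with a common topological order that satisfy \eqref{eq:L}, with $R'=LR$ everywhere, agree on $\I$.
\end{theorem}

We sketch the arguments in this section and give full proofs in the supplementary material. The log-density is quadratic in a sink of $\M$, with a constant leading coefficient. A positivity argument shows that all edges leaving this variable in $\M'$ must be affine. Such edges are cut by $\I$, which would expose them, so there are none. Removing sinks one at a time gives (i). In a common order, the quadratic form in \eqref{eq:density} is a sum of triangular squares in only one way, and this gives (ii) and (iii).

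\begin{corollary}\label{cor:core}
Let $n\ge2$ and $d\ge1$. If the graph is known and every treatment has at most $d$ parents, then $\sigma(d+1)$ interventions determine the model up to equivalence. For an arbitrary unknown graph, $\sigma(n)$ interventions do so.
\end{corollary}

The second statement is the analogue of the pair condition of \citet{hyttinen12}. Neither design needs a target containing all parents of a treatment. This does not conflict with the necessity part of Theorem 2 of \citet{elahi}, whose proof alters a mechanism at a single point and so concerns only a null set of doses.

A design fixed in advance cannot beat $\sigma(n)$, even for $d=1$ and $\ell=0$. With fewer targets, Sperner's theorem leaves some pair $(j,i)$ uncut. In a model whose only treatment edge is $j\to i$, we can then replace $R_i$ by $R_i+R_j$ unnoticed. To remove the dependence on $n$, the design has to use the observational distribution.

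\subsection{An Algorithm Whose Cost Is Independent of the Number of Treatments}

Many graphs may fit the observational data, and by Theorem~\ref{thm:core} it is enough to cut the edges of all of them. The key fact is that their union is still sparse.

\begin{lemma}[Few possible parents]\label{lem:catalan}
Let $\mathcal C$ be a set of models that agree with one another on a family $\I_0$. Suppose that in each of them every treatment has at most $d$ parents and every affine edge is cut by $\I_0$. Let $H$ consist of the edges between treatments that occur in some member of $\mathcal C$ and are not cut by $\I_0$. Then $H$ is acyclic, and its in-degrees are at most
\[
\sum_{k=1}^d\frac1{k+1}\binom{2k}{k}\le\binom{2d}{d}-1.
\]
\end{lemma}

To see why, scan the predecessors of a treatment $i$ from last to first, and keep track of the affine space of possible coefficients in row $i$ of $L$. Accepting a variable as a parent adds one dimension. Rejecting a variable that could have been a parent forces a nonlinear term to cancel, which removes at least one dimension. Dimensions cannot be negative, so the decisions form a ballot sequence, and these are counted by the Catalan numbers. The lemma lets us colour $H$ properly with the $d$-element subsets of $[2d]$, and Algorithm~\ref{alg} uses these colours as signatures.

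\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{$d$, $\ell$, $\delta$, the observational distribution, and access to interventions}
Set $m=\sigma(\ell/\delta)$. Give each treatment an independent, uniformly random $\lfloor m/2\rfloor$-element subset of $[m]$ as its signature. Perform the resulting $m$ interventions $\I_0$.\;
Let $\mathcal C$ be the set of models in $\mathfrak M(n,d,\ell)$ that match the data so far and whose affine edges are all cut by $\I_0$. Form the graph $H$ of Lemma~\ref{lem:catalan}.\;
In a topological order of $H$, give each treatment a $d$-element subset of $[2d]$ different from those of its parents in $H$. Perform the $2d$ interventions $\I_1$ with these signatures.\;
\Return any member of $\mathcal C$ that matches the data on $\I_1$, or failure if there is none.\;
\caption{Identify the graph and all ACEs. For $\ell=0$, the family $\I_0$ is empty.}\label{alg}
\end{algorithm}

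\begin{theorem}[Main result]\label{thm:main}
Let $d\ge1$, $\ell\ge0$ and $0<\delta\le\frac12$. For every $n$ and every $\M\in\mathfrak M(n,d,\ell)$, Algorithm~\ref{alg} uses at most
\[
2d+\sigma(\ell/\delta)
\]
interventions, and returns a model equivalent to $\M$ with probability at least $1-\delta$. For $\ell=0$ it is deterministic, uses a single batch of at most $2d$ interventions, and is always correct.
\end{theorem}

\begin{corollary}\label{cor:main}
With $d+2$ further interventions, all ACEs are identified at every dose, even for discontinuous mechanisms. In particular, with no restriction on affine edges and for any $\alpha\ge1$, $O(d+\alpha\log n)$ interventions identify the graph and all ACEs at every dose with probability at least $1-n^{-\alpha}$.
\end{corollary}

Like the bound they improve, these are statements about exact distributions. They count interventions and make no claim about sample size or running time.

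\subsection{Matching Lower Bounds}

Let $m^*(n,d,\ell,\delta)$ be the least $m$ for which some algorithm using at most $m$ interventions returns all ACEs, at almost every dose, with probability at least $1-\delta$ on each model in $\mathfrak M(n,d,\ell)$. The algorithm may be randomized, and it may choose each target after seeing all earlier results.

\begin{theorem}[Optimality]\label{thm:lower}
Let $d\ge1$, $\ell\ge0$ and $0<\delta\le\frac12$. For all sufficiently large $n$,
\[
\max\Big\{1,\ \Big\lfloor\frac{d-1}{20}\Big\rfloor,\ \sigma\Big(\frac{\ell}{8\delta}\Big)\Big\}\ \le\ m^*(n,d,\ell,\delta)\ \le\ 2d+\sigma\Big(\frac\ell\delta\Big).
\]
Hence $m^*=\Theta(d+\log(1+\ell/\delta))$, with absolute constants. The lower bound holds already for smooth Lipschitz mechanisms.
\end{theorem}

The term in $\ell$ comes from hiding a matching of affine edges. For the term in $d$, an adversary maintains a set of treatments that have so far received the same signature. By Theorem~\ref{thm:core}, it may combine their residuals without contradicting any earlier answer. Each new target splits the set in two, and the adversary rebuilds a sufficiently rich structure inside one half. Adding whole residuals to one another would multiply the in-degree at each step and give only $\Omega(\log d)$. Our adversary instead adds differences of nearly identical residuals, in which the accumulated parents cancel. Each step then costs at most $20$ parents.

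That proof uses compactness, gives no explicit $n$, and does not bound out-degrees. For a single deterministic batch there is an explicit construction without these drawbacks.

\begin{theorem}\label{thm:batch}
A deterministic algorithm that chooses all its targets from the observational distribution and identifies all ACEs on $\mathfrak M(n,d,0)$ needs at least $\min\{\lfloor(d-6)/4\rfloor,\lfloor\frac12\log_2n\rfloor-1\}$ interventions. This holds even if the graph on the treatments has total degree at most $d$. The optimal number for such algorithms is $\Theta(\min\{d,\log n\})$ for all $n\ge2$ and $d\ge1$.
\end{theorem}

\section{Conclusion}

In a confounded Gaussian ANM with nonlinear treatment mechanisms, the observational distribution confines the parents of each treatment to a list whose length depends only on the in-degree. As a result, $2d$ interventions identify all ACEs however many treatments there are, and affine edges add a cost logarithmic in their number. Both terms are optimal up to constant factors. The best constant in front of $d$, the adaptive complexity under a bound on total degree, and finite-sample guarantees remain open.

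\newpage
\appendix
\section{Supplementary Material}

\subsection{Preliminaries}

We use two classical results. First, by the theorems of Sperner and Dilworth, the subsets of $[m]$ can be partitioned into $\binom m{\lfloor m/2\rfloor}$ chains under inclusion. Second, the product Ramsey theorem \citep{grs} states that for all $r,N$ there is an $N'$ such that every two-colouring of $[N']^r$ has a monochromatic subset $A_1\times\dots\times A_r$ with all $|A_u|=N$.

Let $A$ be an ordered set of variables. A vector of functions $(E_a)_{a\in A}$ is \emph{triangular} if $E_a=\kappa_ax_a-g_a$, where $\kappa_a>0$ is constant and $g_a$ is a measurable function of the variables outside $A$ and those preceding $a$ in $A$. In \eqref{eq:density}, order $A$ topologically and write $\Sigma_{AA}=K^{-1}K^{-\top}$, with $K$ lower triangular with positive diagonal. The \emph{whitened residual vector} $E=KR_A$ is then triangular, with $\kappa_a=K_{aa}$, and the right side of \eqref{eq:density} equals $|E|^2$ plus a constant.

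\begin{lemma}\label{lem:squares}
If $E$ and $E'$ are triangular for the same order on $A$, and $|E|^2-|E'|^2$ is a.e.\ constant, then $\kappa=\kappa'$ and $E=E'$ a.e.
\end{lemma}
\begin{proof}
Let $a$ be last in $A$. Only $E_a$ and $E'_a$ involve $x_a$. For almost every value of the other variables, $|E|^2-|E'|^2$ is a constant polynomial in $x_a$. Its quadratic and linear coefficients give $\kappa_a^2=\kappa_a'^2$ and $\kappa_ag_a=\kappa'_ag'_a$. Thus $E_a=E'_a$ a.e. Cancel these squares and repeat.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core} and Corollary~\ref{cor:core}}

\textbf{Part (i).} Label the treatments so that $1,\dots,n$ is the given order of $G$. We show by downward induction on $k$ that $W=[k]$ contains the $G'$-parents of all its members. This holds for $k=n$. Assuming it for $k$, we must show that $G'$ has no edge $k\to i$ with $i\in W$.

We first show that any such edge is affine. Let $E'$ be the whitened vector of $R'_W$ in a topological order $\prec$ of $G'$. The observational distributions agree, so
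\[
|E'|^2=R_W^\top\Sigma_{WW}^{-1}R_W+\text{constant}\quad\text{a.e.}
\]
On the right, $x_k$ occurs only in $R_k$, with coefficient one. Fix $h$ and put $b=(\Sigma_{WW}^{-1})_{kk}$. Taking second differences gives
\[
2bh^2=\Delta^2_{k,h}|E'|^2=2\langle E',\Delta^2_{k,h}E'\rangle+|\Delta_{k,h}E'|^2+|\Delta_{k,-h}E'|^2\quad\text{a.e.}
\]
Hence $\langle E',\Delta^2_{k,h}E'\rangle\le bh^2$ a.e. Each $\Delta^2_{k,h}E'_a=-\Delta^2_{k,h}g'_a$ is a function of the variables $\prec a$. Suppose one of them is not a.e.\ zero, and let $a$ be the $\prec$-last such index. Then, a.e.,
\[
\langle E',\Delta^2_{k,h}E'\rangle=\kappa'_a\,x_a\,\Delta^2_{k,h}E'_a+(\text{a function of the variables}\prec a).
\]
For a set of positive measure of the earlier variables, this is a nonconstant affine function of $x_a$, which contradicts the upper bound. So $E'$, and therefore $R'_W$, is affine in $x_k$.

Now suppose $k\to i$ is an edge of $G'$ with $i\in W$. It is affine, so some $S\in\I$ contains $k$ but not $i$. Put $A=W\setminus S$, and let $E''$ be the whitened vector of $R'_A$ in the order $\prec$. The vector $R_A$ does not involve $x_k$. Agreement on $S$ and \eqref{eq:density} therefore give $|E''(x+he_k)|^2=|E''(x)|^2$ a.e., for every $h$. Both vectors are triangular, so Lemma~\ref{lem:squares} shows that $E''$ ignores $x_k$. Then so does $R'_A$. Since $i\in A$, this contradicts the minimality of $G'$.

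\medskip\noindent\textbf{Part (ii).} Whiten $R$ and $R'$ in the common order. Lemma~\ref{lem:squares} gives $KR=K'R'$ a.e., where $K$ and $K'$ have the same diagonal. So $L=K'^{-1}K$ is unit lower triangular, $R'=LR$ a.e., and $\Sigma'=K'^{-1}K'^{-\top}=L\Sigma L^\top$.

For $S\in\I$, apply the same lemma with $A=[n+1]\setminus S$. It shows that each $R'_i$ with $i\in A$ is a.e.\ a linear combination of the $R_j$ with $j\in A$. By linear independence, $L_{ij}=0$ for $i\in A$ and $j\in S$.

\medskip\noindent\textbf{Part (iii).} Suppose row $i$ of $L$ has a nonzero off-diagonal entry, and let $j<i$ be largest with $L_{ij}\ne0$. Then $\Delta_{j,h}(R'_i-R_i)=L_{ij}h$ a.e. So $j\to i$ is an edge of $G$ or of $G'$, and it is cut. This forces $L_{ij}=0$, a contradiction. Hence $L$ is the identity. The mechanisms agree a.e., the covariances agree, and the graphs agree by minimality.

\medskip\noindent\textbf{The converse.} Let $S\in\I\cup\{\emptyset\}$ and $A=[n+1]\setminus S$. Since $L_{AS}=0$, we have $R'_A=L_{AA}R_A$ and $\Sigma'_{AA}=L_{AA}\Sigma_{AA}L_{AA}^\top$, with $\det L_{AA}=1$. The two densities \eqref{eq:density} coincide. \qed

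\medskip\noindent\textbf{Corollary~\ref{cor:core}.} If the graph is known, colour the treatments greedily in topological order with $d+1$ colours. If it is unknown, give all $n$ treatments different colours. With $k\ge2$ colours, set $m=\sigma(k)\ge2$ and use distinct $\lfloor m/2\rfloor$-element subsets of $[m]$ as their signatures. Every pair of differently coloured treatments is cut in both directions. Edges into $Y$ are cut because the signatures are nonempty. Apply Theorem~\ref{thm:core}(iii). \qed

\subsection{Proof of Lemma~\ref{lem:catalan}}

Assume $\mathcal C\ne\emptyset$, fix a member with residuals $R^0$, and label the treatments in a topological order of its graph. By Theorem~\ref{thm:core}(i), this order is topological for every member, so $H$ is acyclic.

Fix a treatment $i$. Let $j_1>\dots>j_r$ be the indices $j<i$ for which $\I_0$ does not cut $(j,i)$. For $0\le t\le r$ and $c\in\R^t$, put
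\[
F_c=R^0_i+\sum_{u=1}^tc_uR^0_{j_u}.
\]
By Theorem~\ref{thm:core}(ii), the $i$th residual of every member of $\mathcal C$ equals $F_c$ a.e.\ for some $c\in\R^r$. Define
\[
N_t=\{c\in\R^{t-1}:F_c\text{ is affine in }x_{j_t}\},\qquad Z_t=\{c\in\R^t:F_c\text{ ignores }x_{j_t}\}.
\]
These are affine subspaces, possibly empty. The residuals $R^0_{j_u}$ with $u>t$ do not involve $x_{j_t}$. So for every $c$ with at least $t$ coordinates,
\[
\Delta_{j_t,h}F_c=\Delta_{j_t,h}F_{c_{<t}}+c_th.
\]
This has three consequences:
\begin{enumerate}
\item[(a)] $F_c$ is affine in $x_{j_t}$ if and only if $c_{<t}\in N_t$;
\item[(b)] $F_c$ ignores $x_{j_t}$ if and only if $c_{\le t}\in Z_t$;
\item[(c)] deleting the last coordinate maps $Z_t$ injectively into $N_t$.
\end{enumerate}

Build a rooted tree whose nodes at depth $t$ are labelled by nonempty affine subspaces of $\R^t$. The root has label $\R^0$. A node at depth $t-1<r$ with label $B$ has a \emph{reject child} labelled $(B\times\R)\cap Z_t$, provided this set is nonempty. If $B\not\subseteq N_t$, we call the node a \emph{fork} and also give it an \emph{accept child} labelled $B\times\R$. Accepting raises the dimension by one. By (c), a reject child has dimension at most $\dim(B\cap N_t)$. So rejecting never raises the dimension, and rejecting at a fork lowers it by at least one.

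Each member of $\mathcal C$, with coefficient vector $c$, follows a path whose label at depth $t$ contains $c_{\le t}$. Indeed, if $j_t$ is not a parent of $i$ in this model, then by (b) the path can continue to the reject child. If $j_t$ is a parent, the edge $j_t\to i$ is uncut and hence not affine. By (a) the current node is a fork, and the path continues to the accept child. The path accepts at most $d$ times. Therefore the in-degree of $i$ in $H$ is at most the number of accept children reached from the root with at most $d$ acceptances.

Encode such a child by following its path from the root, writing $+$ for each acceptance and $-$ for each rejection at a fork. The word ends in $+$. It determines the child, because a node that is not a fork has at most one child. Since dimensions are nonnegative, no prefix has more minus signs than plus signs. Appending minus signs maps the words with $k$ plus signs injectively to Dyck words of length $2k$, of which there are $\mathrm{Cat}_k=\frac1{k+1}\binom{2k}k$. Finally,
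\[
1+\sum_{k=1}^d\mathrm{Cat}_k\le(d+1)\,\mathrm{Cat}_d=\binom{2d}d,
\]
which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

The signatures in line 1 all have the same size, so an edge between treatments is uncut only if its endpoints receive the same signature. By the union bound, some affine edge of $\M$ is uncut with probability at most $\ell/\binom m{\lfloor m/2\rfloor}\le\delta$. Otherwise $\M\in\mathcal C$. For $\ell=0$ we have $m=0$, and $\M\in\mathcal C$ always holds.

By Lemma~\ref{lem:catalan}, each treatment has fewer than $\binom{2d}d$ parents in $H$, so line 3 can be carried out. Adjacent treatments receive distinct sets of equal size, so $\I_1$ cuts every edge of $H$. It also cuts every edge into $Y$, because $d\ge1$. Hence $\I_0\cup\I_1$ cuts every edge of every member of $\mathcal C$. If $\M\in\mathcal C$, line 4 returns a member that agrees with $\M$ on $\I_0\cup\I_1$. By Theorem~\ref{thm:core}(iii), it is equivalent to $\M$. \qed

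\medskip\noindent\textbf{Corollary~\ref{cor:main}.} Once the graph is known, we read off the mechanisms by fixing parents, as \citet{elahi} do. Colour the treatments properly with $d+1$ colours. Intervene on $[n]$ and on the complement in $[n]$ of each colour class. Every variable $i$ then has a target $S\supseteq Pa(i)$ with $i\notin S$, and $f_i(x_{Pa(i)})=\E[X_i\mid do(x_S)]$ at every dose. Together with $\Sigma$, this determines all ACEs. For the last assertion, take $\ell=n^2$ and $\delta=n^{-\alpha}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bound is Theorem~\ref{thm:main}. In all lower bounds we take $Y=\sum_{i\le n}X_i+U_{n+1}$, with $U_{n+1}$ standard Gaussian and independent of the other noise variables, and we describe only the treatments. We start from base residuals $R^0$ with identity covariance. For a matrix $L$ that is unit lower triangular in a topological order of the base model, the residuals $LR^0$ always come with covariance $LL^\top$. By the converse in Theorem~\ref{thm:core}, all these models have the same observational distribution. All mechanisms will be continuous, and
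\[
\E[Y\mid do(x_{[n]\setminus\{i\}})]=\sum_{j\in[n]\setminus\{i\}}x_j+f_i(x_{Pa(i)}).
\]
So no output is correct for two models with different residuals.

For $m^*\ge1$, take $R_2=x_2+\sin x_1+ax_1$ with $a\in\{0,1,2\}$, and $R_i=x_i$ for $i\ne2$. Without interventions, the success probability is at most $\frac13$ on one of these three models.

\subsubsection{The bound in terms of $\ell$}

Let $\ell\ge1$ and $n\ge2\ell+\ell/(4\delta)$. Suppose that $m$ interventions suffice, where $w=\binom m{\lfloor m/2\rfloor}<\ell/(8\delta)$. Put $N=n-2\ell+2$, so that $N\ge2w$.

Take $R^0_i=x_i$. For a set $\mu$ of vertex-disjoint ordered pairs of treatments, let $\M_\mu$ have $R_i=x_i-x_j$ for $(j,i)\in\mu$, and $R_i=x_i$ otherwise. If $|\mu|\le\ell$, then $\M_\mu\in\mathfrak M(n,1,\ell)$. Let $T_k$ be the number of such matchings of size $k$. Then $\ell T_\ell=N(N-1)T_{\ell-1}$.

Fix the random seed of the algorithm, and let $q_k$ be the fraction of matchings of size $k$ on which it is correct. Consider a correct run on a matching $\mu$ of size $\ell-1$. Partition the subsets of $[m]$ into $w$ chains. Two treatments whose signatures lie in one chain give an uncut ordered pair. By convexity, the $N$ treatments not covered by $\mu$ contain at least $\frac N2(\frac Nw-1)\ge\frac{N^2}{4w}$ uncut ordered pairs $e$.

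For each such $e$, the converse in Theorem~\ref{thm:core} shows that $\M_{\mu\cup\{e\}}$ gives the same answers as $\M_\mu$ throughout the run. On that model the algorithm wrongly outputs the ACEs of $\M_\mu$. This output determines $\mu$, so the map $(\mu,e)\mapsto\mu\cup\{e\}$ is injective on the pairs considered. Therefore
\[
(1-q_\ell)T_\ell\ge q_{\ell-1}T_{\ell-1}\frac{N^2}{4w},\qquad\text{and so}\qquad 1-q_\ell\ge\frac{\ell\,q_{\ell-1}}{4w}.
\]
Averaging over the seed gives $\delta\ge(1-\delta)\ell/(4w)\ge\ell/(8w)$, a contradiction.

\subsubsection{The bound in terms of $d$}

We first construct an adversary on infinitely many treatments, indexed by $\N=\{1,2,\dots\}$. We then pass to finite models and finally to randomized algorithms.

\medskip\noindent\textbf{Expressions and types.} An \emph{expression} is a finite rational linear combination of the functions $x_j$ and $\sin x_j$. Let $\lin(F)$ and $\non(F)$ be the sets of $j$ for which $x_j$, respectively $\sin x_j$, has a nonzero coefficient in $F$. For finite $P\subset\N$, write $s_P=\sum_{j\in P}\sin x_j$. An expression is \emph{positive} if all its sine coefficients are nonnegative. An expression $\Lambda$ is \emph{short} if it is positive, $|\lin(\Lambda)|\le2$ and $|\non(\Lambda)|\le10$.

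A \emph{type} is a pair $(F,\Lambda)$ with $F$ positive, $\Lambda$ short, and
\[
\lin(F)\cup\lin(\Lambda)\subseteq\non(F).
\]
Its \emph{degree} is $|\non(F)\cup\non(\Lambda)|$. A treatment $a$ can be given this type if $a$ exceeds every index occurring in it. Its residual is then
\[
R_a=x_a+F+a\Lambda.
\]
Positivity prevents sine terms from cancelling. So the parents of $a$ are exactly $\non(F)\cup\non(\Lambda)$, and none of its incoming edges is affine.

\medskip\noindent\textbf{Systems.} A \emph{system} $(R,C)$ consists of a type for each treatment, with the resulting residuals $R$, and a set $C\subseteq\N$. The set $C$ stands for treatments that no target has yet separated. The degree of a system is the supremum of the degrees of its types. A \emph{$C$-transform} of $R$ is $LR$, where $L$ is unit lower triangular and all its nonzero off-diagonal entries lie in $C\times C$. These matrices form a group.

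Write $Z\equiv Z'$ if $Z-Z'$ is a finite rational combination of the $R_b$ with $b\in C$. The largest $b$ in such a combination contributes a term $x_b$ that cannot cancel. So if $Z\equiv0$ and $Z$ involves only indices below $a$, then $Z$ is a combination of the $R_b$ with $b\in C$ and $b<a$. Adding expressions of this kind to residuals $R_a$ with $a\in C$ therefore gives a $C$-transform.

An expression $Z$ is \emph{flexible} if for every $P\subset\N$ with $|P|\le8$ there is a type $(F,\Lambda)$, held by infinitely many members of $C$, with $\Lambda\equiv Z$ and $P\subseteq\non(F)$. Flexibility is invariant under $\equiv$. If distinct $a,b\in C$ hold such a type, then $R_a-R_b=x_a-x_b+(a-b)\Lambda$. So every flexible $Z$ satisfies
\begin{equation}\label{eq:handle}
Z\equiv\frac{x_b-x_a}{a-b}\quad\text{for some }a\ne b.
\end{equation}

Let $\PP$ be a finite family of subsets of $\N$, each of size at most $10$. A \emph{$(\PP,N)$-grid} is an indexed family of expressions
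\[
Z+\sum_{P\in\PP}\lambda_Ps_P,\qquad\lambda\in\prod_{P\in\PP}A_P,
\]
where each $A_P$ is a set of $N$ integers. Its \emph{lowest point} has $\lambda_P=\min A_P$ for all $P$. A set of expressions is \emph{thick} if it contains a $(\PP,N)$-grid for every $\PP$ and $N$. A system is \emph{rich} if its flexible expressions form a thick set.

If a union $\mathcal Z_0\cup\mathcal Z_1$ is thick, then one of the two sets is thick. Otherwise, suppose $\mathcal Z_c$ contains no $(\PP_c,N_c)$-grid for $c=0,1$. The product Ramsey theorem gives a $(\PP_0\cup\PP_1,\max\{N_0,N_1\})$-grid inside a single $\mathcal Z_c$. This contains a $(\PP_c,N_c)$-grid, a contradiction.

\begin{lemma}\label{lem:grid}
Consider a grid whose lowest point is short. Suppose that every short $\Lambda$ with $\Lambda\equiv Z$ for some point $Z$ of the grid is flexible. Then every point of the grid is flexible.
\end{lemma}
\begin{proof}
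Induct on $\sum_P\lambda_P$. The lowest point is flexible by assumption. Any other point is $Z+\lambda s_P$, where $\lambda>0$ and $Z$ is an earlier point, hence flexible. By \eqref{eq:handle}, $Z+\lambda s_P\equiv(x_b-x_a)/(a-b)+\lambda s_P$. The right side is short, so it is flexible by assumption.
\end{proof}

\begin{lemma}\label{lem:base}
There is a rich system $(R^0,\N)$ of degree at most $20$.
\end{lemma}
\begin{proof}
There are countably many pairs $(\Lambda,P)$ with $\Lambda$ short and $|P|\le8$. For each, give the type $(s_{P\cup\lin(\Lambda)},\Lambda)$ to infinitely many sufficiently large treatments, using disjoint sets for different pairs. Give any remaining treatments the type $(0,0)$. The degree is at most $8+2+10$, and every short expression is flexible. Apply Lemma~\ref{lem:grid} to grids with lowest point $0$.
\end{proof}

The next lemma is the adversary's answer to one intervention.

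\begin{lemma}\label{lem:step}
Let $(R,C)$ be rich of degree at most $k$, and let $S\subseteq\N$. There is a rich system $(R',C')$ of degree at most $k+20$ such that $R'$ is a $C$-transform of $R$, and $C'$ is $C\cap S$ or $C\setminus S$.
\end{lemma}
\begin{proof}
The relation $\equiv$ refers to $(R,C)$, and $\equiv'$ will refer to $(R',C')$.

\emph{Step 1: switches.} Let $|P|\le10$. By richness, there are flexible expressions $Z+\lambda s_P$ and $Z+\lambda's_P$ with $\lambda\ne\lambda'$. Apply \eqref{eq:handle} to both, subtract, and divide by $\lambda-\lambda'$. This gives an expression $\Gamma_P$ without sine terms such that
\begin{equation}\label{eq:switch}
\Gamma_P+s_P\equiv0,\qquad|\lin(\Gamma_P)|\le4.
\end{equation}

\emph{Step 2: choosing a side.} Put $C_0=C\setminus S$ and $C_1=C\cap S$. Call $Z$ \emph{$c$-good} if for every $Q\subset\N$ with $|Q|\le4$ there is a type $(F,\Lambda)$, held by infinitely many members of $C_c$, with $\Lambda\equiv Z$ and $Q\subseteq\non(F)$.

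Every flexible $Z$ is $0$-good or $1$-good. If not, let $Q_0$ and $Q_1$ witness the two failures. Flexibility with $P=Q_0\cup Q_1$ gives a type held by infinitely many members of $C$, hence of some $C_c$, which contradicts the choice of $Q_c$. It follows that the $c$-good expressions form a thick set for some $c$. Fix this $c$, call these expressions \emph{good}, and set $C'=C_c$. Goodness is invariant under $\equiv$.

\emph{Step 3: new types.} Consider each pair $(\Lambda',P)$ with $\Lambda'$ short and good and $|P|\le8$. Put $P'=P\cup\lin(\Lambda')$, so that $|P'|\le10$. By goodness, infinitely many members of $C'$ hold a common type $(F,\Lambda)$ with $\Lambda\equiv\Lambda'$ and $\lin(\Gamma_{P'})\subseteq\non(F)$. Set
\[
F'=F+\Gamma_{P'}+s_{P'}.
\]
Then $F'$ is positive, and $\non(F')=\non(F)\cup P'$ contains $\lin(F')$ and $\lin(\Lambda')$. So $(F',\Lambda')$ is a type, of degree at most $k+10+10$.

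Give this type to infinitely many of those members, choosing only ones that exceed all of its indices. There are countably many pairs $(\Lambda',P)$, and countably many infinite sets always have pairwise disjoint infinite subsets. So we can do this for all pairs while changing each treatment at most once. The other treatments keep their types. For a changed treatment $a$,
\[
R'_a-R_a=(\Gamma_{P'}+s_{P'})+a(\Lambda'-\Lambda)\equiv0,
\]
and this expression involves only indices below $a$. Hence $R'$ is a $C$-transform of $R$. Since $C'\subseteq C$, it also follows that $Z\equiv'Z'$ implies $Z\equiv Z'$. By construction, every short good expression is flexible in $(R',C')$.

\emph{Step 4: richness.} Given $\PP$ and $N$, take a $(\PP,N)$-grid of good expressions, with lowest point $Z$. By goodness, $Z\equiv\Lambda$ for some short $\Lambda$. Translate the grid by $\Lambda-Z$. Its points remain good, and its lowest point is now short. A short expression related by $\equiv'$ to a point of this grid is also related to it by $\equiv$. It is therefore good, and so flexible in $(R',C')$. Lemma~\ref{lem:grid}, applied in $(R',C')$, shows that the whole grid is flexible there.
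\end{proof}

\noindent\textbf{Finite models.} Consider finite families of distinct models with a common observational distribution. Such a family is \emph{$0$-hard} if it has at least two members. It is \emph{$(t+1)$-hard} if, for every target $S$, it contains a $t$-hard subfamily whose members agree on $S$. A family that contains a $t$-hard family is itself $t$-hard. Write $R_{[n]}$ for the first $n$ residuals of a system.

\begin{lemma}\label{lem:finite}
Let $(R,C)$ be rich of degree at most $k$, where $R$ is an $\N$-transform of $R^0$. For every $t\ge0$ there are an $n$ and a $t$-hard family of $C$-transforms of $R_{[n]}$, all in $\mathfrak M(n,k+20t+1,0)$.
\end{lemma}
\begin{proof}
For $t=0$, take $\Gamma_{\{1\}}$ from \eqref{eq:switch}. Since flexible expressions exist, some $a\in C$ with $a>1$ has a type $(F,\Lambda)$ with $\lin(\Gamma_{\{1\}})\subseteq\non(F)$. Replacing $F$ by $F+\Gamma_{\{1\}}+\sin x_1$ gives a type of degree at most $k+1$, and a $C$-transform of $R_{[a]}$ different from $R_{[a]}$. These two models form a $0$-hard family.

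Assume the statement for $t$. For each $S\subseteq\N$, let $(R^S,C^S)$ be given by Lemma~\ref{lem:step}. By induction, there are $n_S$ and a $t$-hard family $\F_S$ of $C^S$-transforms of $R^S_{[n_S]}$. Its members have no affine edges and in-degree at most $k+20(t+1)+1$. They are also $C$-transforms of $R_{[n_S]}$.

Let $O_S=\{S'\subseteq\N:S'\cap[n_S]=S\cap[n_S]\}$. No $S'\in O_S$ cuts a pair inside $C^S\cap[n_S]$. By the converse in Theorem~\ref{thm:core}, the members of $\F_S$ therefore agree on $S'\cap[n_S]$. The sets $O_S$ form an open cover of the compact space $\{0,1\}^\N$. Choose a finite subcover, and let $n$ be the largest of its $n_S$.

For each $S$ in the subcover, extend every member of $\F_S$ by the original residuals $R_a$ with $n_S<a\le n$. The extensions are $C$-transforms of $R_{[n]}$ and lie in the required class. If two members were related by $L$, their extensions are related by the block diagonal matrix $L\oplus I$. By Theorem~\ref{thm:core}, the extensions agree on $S'\subseteq[n]$ exactly when the members agree on $S'\cap[n_S]$. So each extended family is still $t$-hard, and its members agree on every $S'\subseteq[n]$ that lies in $O_S$. The union of the extended families is $(t+1)$-hard.
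\end{proof}

\noindent\textbf{Randomized algorithms.} We may assume $d\ge21$. Put $t=\lfloor(d-1)/20\rfloor-1$, so that $20+20t+1\le d$. Lemmas~\ref{lem:base} and~\ref{lem:finite} give a $t$-hard family $\F\subseteq\mathfrak M(n_1,d,0)$ for some $n_1$. For nonempty $\mathcal G\subseteq\F$, define
\[
\nu_0(\mathcal G)=1,\qquad\nu_{u+1}(\mathcal G)=\max_{S\subseteq[n_1]}\ \sum_{\mathcal G'}\nu_u(\mathcal G'),
\]
where $\mathcal G'$ ranges over the classes of $\mathcal G$ under agreement on $S$. By induction on $u$, we have $\nu_u(\mathcal G)\le|\mathcal G|$, with strict inequality if $\mathcal G$ is $u$-hard. So $\rho=\nu_t(\F)/|\F|<1$.

Given $n$, form $q=\lfloor n/n_1\rfloor$ disjoint blocks of $n_1$ treatments. Place a member of $\F$ on each block, with independent noise across blocks. Make the remaining treatments independent standard Gaussians. This gives $|\F|^q$ models in $\mathfrak M(n,d,0)$ with a common observational distribution.

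We claim that a deterministic adaptive algorithm with $u$ interventions has at most $\prod_b\nu_u(\mathcal G_b)$ different outputs on a product $\mathcal G_1\times\dots\times\mathcal G_q$. This is clear for $u=0$. For the inductive step, the first target restricts to a target $S_b$ on each block $b$. The answer depends only on the class $\mathcal G'_b$ of each component under agreement on $S_b$. The number of outputs is thus at most
\[
\sum_{\mathcal G'_1,\dots,\mathcal G'_q}\ \prod_b\nu_{u-1}(\mathcal G'_b)=\prod_b\sum_{\mathcal G'_b}\nu_{u-1}(\mathcal G'_b)\le\prod_b\nu_u(\mathcal G_b).
\]

Each output is correct for at most one model. So for every seed, an algorithm with $t$ interventions is correct on at most a fraction $\rho^q$ of the models. Averaging over the seed, its success probability on some model is at most $\rho^q$, which is below $\frac12$ for large $n$. Hence $m^*\ge t+1=\lfloor(d-1)/20\rfloor$. \qed

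\subsection{Proof of Theorem~\ref{thm:batch}}

Let $h$ be the stated minimum, and assume $h\ge1$. Take $2^h$ treatments and call them terminals. Make each terminal the root of two complete binary trees of depth $h$, one directed towards it and one away from it. In each tree, index the leaves by the terminals. For terminals $j<i$, add an edge from leaf $i$ of the outgoing tree of $j$ to leaf $j$ of the incoming tree of $i$.

This graph is acyclic, has at most $4^{h+1}\le n$ vertices, and has in-degree and out-degree at most $2$. Add isolated treatments to reach $n$. Use the conventions of the previous proof, with base residuals $R^0_v=x_v+s_{Pa(v)}$.

Suppose the algorithm chooses fewer than $h$ targets on this observational distribution. Then two terminals $j<i$ have the same signature. Take a directed path $j=v_0\to v_1\to\dots\to v_{2h+1}=i$, and form two models by replacing $R^0_i$ with
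\[
R'_i=\sum_{u=1}^{2h+1}R^0_{v_u}\qquad\text{and}\qquad R''_i=R'_i+R^0_j.
\]
Each linear term $x_{v_u}$ with $u\le2h$ is accompanied by $\sin x_{v_u}$ from $R^0_{v_{u+1}}$, and no sine terms cancel. So neither model has an affine edge. In the graph on the treatments, $i$ has total degree at most $2(2h+2)+2\le d$, and every other vertex has total degree at most $5$.

Both models have the observational distribution of the base model, so the algorithm chooses the same targets on them. These targets do not cut $(j,i)$. By the converse in Theorem~\ref{thm:core}, the two models give the same answers, although their ACEs differ. So at least $h$ interventions are needed.

At least one intervention is needed whenever $n\ge2$, as shown in the proof of Theorem~\ref{thm:lower}. Theorem~\ref{thm:main} and Corollary~\ref{cor:core} give the matching upper bound $\min\{2d,\sigma(n)\}$. \qed

\end{document}
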